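# The Price of Resets in Online Service Migration

Claude

*Autonomous unpublished manuscript*

**Abstract**—A service migration algorithm can keep its records bounded by erasing them after every $RT$ units of traffic. Tziritas et al. proposed such an algorithm for trees and stated that it is 3.8-competitive when $RT$ is 3.5 times the service size $M$. We study all deterministic algorithms that reset in this way, allowing any computation and any migrations between resets. As $M\to\infty$, their optimal competitive ratio on trees is $(3+\sqrt{17})/2+\Theta(\lambda^{-RT/M})$ for $RT\ge 10M$, where $\lambda\approx2.084$. Resets therefore raise the optimum from 3 to more than 3.56, however rare they are. At $RT=3.5M$, again as $M\to\infty$, our algorithm has ratio at most 3.68, while that of Tziritas et al. in fact has ratio at least 5.75. For general networks and large $M$, we prove a lower bound of 3.93, and of 4.039 if migrations occur only at resets. The last bound improves the known 3.847. It shows that phases of fixed length cannot match the known 4-competitive algorithm, which was previously established only against an adversary that can rebuild the network.

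**Index Terms**—Online service migration, page migration, reset threshold, competitive analysis, lower bounds

## 1 Introduction

Moving a service toward its clients saves traffic, but the move itself loads the network. An online algorithm must weigh the two using the traffic that it has recorded. The NOM algorithm of Tziritas et al. [1] keeps this record in load variables, and clears them whenever their sum reaches a *reset threshold* $RT$. Its analysis tunes $RT$ against the service size $M$ and arrives at a ratio of 3.8 on trees.

In this paper, we ask how far this design can be improved. We keep the reset and leave everything else free. A *reset algorithm* is deterministic, knows the whole network, sees each reset coming, and may migrate after any request. Only the location of the service survives a reset.

One might expect rare resets to be almost free. However, requests issued at the current host cost nothing, so an adversary can use them to place a reset at the worst moment. The difficulty is to measure this loss for algorithms that prepare for it. In general networks there is a second difficulty: an algorithm can carry information through a reset by choosing among many nearby hosts.

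Write $\rho=RT/M$ and
$$c^*=\frac{3+\sqrt{17}}2\approx3.5616,\qquad \lambda=(c^*-1)^{(c^*-2)/2}\approx2.084 .$$
Our contributions are as follows.

(a) Every reset algorithm has ratio at least $c^*-1/M$, even on two datacenters. For $\rho\ge1$ and $M\ge100$, the bound rises by $10^{-4}\lambda^{-\rho}$ (Theorem 2).

(b) For $\rho\ge10$, we give a reset algorithm with ratio $(1+1/M)(c^*+4\lambda^{6-\rho})$ on every weighted tree (Theorem 1). Thus the constant and the exponential rate in (a) are both optimal as $M\to\infty$.

(c) For large $M$, there is a fixed network on which no reset algorithm is 3.93-competitive. There is also one on which no reset algorithm that migrates only at resets is 4.039-competitive (Theorem 3). If the adversary may replace the network at resets, the optimum over all reset algorithms and all $\rho$ tends to $R_0\approx4.086$ (Theorem 4).

(d) The 3.8 guarantee of [1] does not hold for NOM (Theorem 5). Our algorithm meets it at the same reset threshold when $M\ge32$.

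Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 presents the algorithm, and Section 5 constructs the hard networks. The competitive bounds are proved in Section 6. Section 7 compares our algorithm with NOM, and Section 8 concludes.

## 2 Related Work

With one service, the problem of [1] is page migration. Black and Sleator [2] gave a 3-competitive counter algorithm for trees and a matching deterministic lower bound. Ref. [6] attains $2+1/(2M)$ on trees with randomization. Ref. [5] gives a memoryless randomized 3-competitive algorithm for all networks, so determinism is essential to our lower bounds.

Several algorithms for general networks work in phases of fixed length, migrating and forgetting at the end of each phase. They include the 7-competitive algorithm of [7] and Move-To-Local-Min (MTLM) of Bartal, Charikar and Indyk [3]. As $M\to\infty$, MTLM has ratio $R_0\approx4.086$, the largest root of $c^3-5c^2+3c+3$. Ref. [3] also proves a lower bound of 3.847 for this class.

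Bienkowski, Byrka and Mucha [4] obtained ratio 4, for $M$ divisible by 4, by varying the phase length. They also raised the fixed-phase lower bound to $R_0$ in a *dynamic graph model*, in which the adversary may replace the network between phases. They note that the analysis of MTLM remains valid in that model.

Ref. [8] studies algorithms that see a sliding window of requests, and gives a 6-competitive one for migration between two nodes. It also shows that periodic restarts lose only a factor $1+\varepsilon$ in a class of games where long inputs are necessarily expensive. Migration lacks that property.

The works closest to ours are [3] and [4]. Their lower bounds do not cover migrations inside a phase, which NOM performs. Such migrations matter, since with them we go below 3.847 on trees. We borrow three ideas. Counting traffic along the links of a tree comes from [2]. Placing remote requests just before a phase ends follows the "linear play" of [4]. The geometric shrinking that produces the quantity $(c-1)/(c-3)$ follows its "bipartite play". What we add is a rising threshold, an invariant that shows its growth rate to be optimal, and a fixed network that defeats information stored in the choice of host.

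## 3 System Model and Problem Definition

The datacenters form a finite connected network with positive link weights $w_e$ and shortest-path distance $d$. There is one service, of integer size $M\ge1$. Unit requests arrive one at a time. Each is served from the current host, after which the service may migrate.

We divide all volumes and overheads by $M$ and put $\delta=1/M$. Serving a request at $y$ from $x$ then costs $\delta\,d(x,y)$, and migrating from $x$ to $y$ costs $d(x,y)$. *Time* means request volume, so each request lasts $\delta$. The continuous traffic of [1] corresponds to $M\to\infty$.

The input is cut into *epochs* of $RT=\rho M$ requests, where $RT$ is a positive integer. A *reset algorithm* is a deterministic algorithm whose decisions depend only on its host at the start of the epoch and on the requests seen in that epoch. It may be tailored to the network, $M$ and $\rho$. It is a *fixed-phase algorithm* if it migrates only after the last request of an epoch.

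An algorithm is *$c$-competitive* if, for every initial host, $\mathrm{ALG}(\sigma)-c\cdot\mathrm{OPT}(\sigma)$ is bounded above over all inputs $\sigma$. Offline schedules may also migrate before the first request, which affects only the additive constant. The problem is: *given $M$ and $\rho$, find the least ratio attainable by a reset algorithm.*

For a ratio $c\ge3$ we use the abbreviations
$$a=\frac2{c-2},\qquad b=1+a,\qquad E(c)=c-1-2a,\qquad \Lambda(c)=(c-1)^{1/a}. \tag{1}$$
They satisfy $(c-1)a=1+b$, $E(c^*)=0$ and $\Lambda(c^*)=\lambda$. Moreover, $E'\ge1$, and $E'\le3$ on $[c^*,\infty)$. On $[3,4]$, the derivative of $\ln\Lambda$ lies between 0 and 1.

## 4 The Rising Threshold Algorithm

This section describes a reset algorithm for trees, called RISE. Its migration threshold is low just after a reset, when relevant traffic may have been forgotten. The threshold then rises, and it drops again for the last decision of the epoch.

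Fix a target ratio $c\in(c^*,4]$ and define
$$A_0=1+\frac1c,\qquad A_{j+1}=\min\Big\{(c-1)A_j-2,\ \frac{c+1}{c-1}\Big\}. \tag{2}$$
Until the cap is reached, we have
$$A_j-a=(c-1)^jE(c)/c>0. \tag{3}$$
Hence there is a first $n$ with $A_n=(c+1)/(c-1)$, and $1<A_0<\dots<A_n<2$.

Put $T_0=0$ and $T_j=A_1+\dots+A_j$. Let $t$ be the time since the last reset. The threshold $A(t)$ is the continuous function that starts at $A_0$ and, for each $j<n$, rises from $A_j$ to $A_{j+1}$ with slope $1/2$ beginning at time $T_j$. Elsewhere it is constant. The rises do not overlap, because $2(A_{j+1}-A_j)<A_{j+1}$. We require that
$$\rho\ \ge\ \rho(c):=T_{n-1}+2(A_n-A_{n-1})+A_0, \tag{4}$$
so that $A(t)=A_n$ for $t\ge\rho-A_0$.

RISE simulates a *virtual host*, which treats each request as a flow of duration $\delta$ and can move at any instant. Deleting a link $e$ splits the tree in two. The *far side* $F_e$ is the part that does not contain the virtual host. Each link has a counter $k_e$, which is zero at the start of an epoch. The rules are:

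1. While the request lies in $F_e$, the counter $k_e$ grows at rate 1. Otherwise it falls at rate 1 until it is zero.
2. When some counters reach $A(t)$, the virtual host crosses exactly those links, and their counters become zero.
3. At $t=\rho$, after Rule 2, the virtual host crosses exactly the links with $k_e\ge A_0$. Then all counters and $t$ become zero.
4. After each request, the service migrates to the virtual host.

**Lemma 1.** *The links selected by Rule 2 or Rule 3 form a path, possibly empty, that starts at the virtual host.*

**Proof.** Any two far sides are nested or disjoint. We maintain two invariants:

- (i) if $F_{e'}\subseteq F_e$, then $k_{e'}\le k_e$;
- (ii) if $F_e\cap F_{e'}=\emptyset$, then $k_e+k_{e'}\le A(t)$.

Both rules use thresholds above $A(t)/2$. By (ii), the selected far sides are nested. By (i), every link between the virtual host and a selected link is also selected. So the invariants imply the lemma.

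Rule 1 preserves (i), since $k_e$ grows whenever $k_{e'}$ does. In (ii), at most one of the two counters grows, so their sum does not grow while both are positive. If one is zero, the sum is at most $A(t)$ by Rule 2. Since $A$ is nondecreasing, (ii) is preserved.

Suppose that Rule 2 crosses a path with last link $e$. By (ii), all links whose far sides are disjoint from $F_e$ have zero counters. After the move, all positive counters therefore belong to links inside the subtree that was $F_e$. This subtree contains the new virtual host, and its links keep their counters and far sides. Both invariants persist. They hold trivially after Rule 3. □

Rule 2 is applied finitely often in an epoch, since a counter needs more than one unit of time to reach the threshold. Thus RISE is a well-defined reset algorithm.

## 5 Hard Instances among General Network Graphs

We next build networks in which the adversary can issue requests near a datacenter that it has not yet chosen.

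A *gadget* has three parameters: a finite set of radii $\mathcal R\subset(0,1/2]$, and positive integers $m$ and $L$. Its nodes are arranged in an auxiliary rooted tree. Each node $x$ has a radius $r(x)$ and a set $N(x)$ of ancestors. The root $\omega$ has $r(\omega)=1/2$ and $N(\omega)=\emptyset$.

Consider a node $p$ of positive radius and depth less than $L$. For every $r\in\mathcal R\cup\{0\}$ and every set $N$ with $\omega\in N\subseteq N(p)\cup\{p\}$, it has $m+1$ children $x$ with $r(x)=r$ and $N(x)=N$. Nodes of radius zero have no children and are called *terminals*. The links of the gadget join each $x$ to each $s\in N(x)$, with weight $r(x)+r(s)$.

A *chain network* consists of blocks $X_0,\dots,X_q$ attached to a common root $\omega$. Block $X_0$ is a single terminal $v_0$, linked to $\omega$ with weight $1/2$. For $i\ge1$, block $X_i$ consists of the non-root nodes of a gadget with
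$$m=|X_0|+\dots+|X_{i-1}|.$$
All gadgets use the same $\mathcal R$, while $L$ may depend on $i$.

The datacenters are all nodes except $\omega$. Distances are measured along links and may pass through $\omega$. Formally, the network is the complete graph on the datacenters with these distances.

**Lemma 2.** *A chain network has the following properties.*

*(a) Distinct nodes satisfy $d(x,x')\ge r(x)+r(x')$, with equality if they are linked. Also, $\min\mathcal R\le d(x,x')\le2$.*

*(b) Datacenters in different blocks satisfy $d(x,x')=1+r(x)+r(x')$.*

*(c) If $z$ is outside the auxiliary subtree rooted at $x$, then*
$$d(z,x)\ge r(x)+\min_{s\in N(x)}\big(d(z,s)+r(s)\big).$$

**Proof.** The length of a path is the sum of its end radii plus twice the sum of its inner radii. Every link has weight at least $\min\mathcal R$, and every datacenter is linked to $\omega$. This gives (a). Paths between blocks pass through $\omega$, which gives (b). By the nesting of the sets $N$, every link that leaves the subtree of $x$ ends in $N(x)$. So a path from $z$ to $x$ visits some $s\in N(x)$, and (c) follows from (a). □

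## 6 Competitive Analysis

We first outline the proofs. Lemmas 3 and 4 bound the overhead of RISE link by link. Lemmas 5 and 6 show that any reset algorithm that starts an epoch at the wrong host pays a certain amount to recover. Lemma 7 forces it into that position, and Lemma 8 quantifies the effect of finite epochs. Lemma 9 shows that recovery is more expensive in chain networks.

### 6.1 The Competitive Ratio of RISE

Let $H(t)=(c-1)A(t)-1$. This function is nondecreasing, with slope at most $(c-1)/2$. It starts at $H(0)=c-A_0$ and equals $c$ for $t\ge\rho-A_0$.

**Lemma 3.** *If $0\le k\le\min\{t,A(t)\}$, then $H(t-k)\ge k+1$.*

**Proof.** We must show that $(c-1)A(t-k)\ge k+2$. If $k\le A_1$, this follows from $A(t-k)\ge A_0$ and Eq. (2).

Otherwise, write $k=A_j+w$ with $1\le j<n$ and $0<w\le A_{j+1}-A_j$. Since $A(t)\ge k$, we have $t\ge T_j+2w$, and so $t-k\ge T_{j-1}+w$. Hence $A(t-k)\ge\min\{A_{j-1}+w/2,\ A_j\}$. By Eq. (2) and $c\ge3$,
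$$(c-1)A(t-k)\ge\min\{A_j+2+w,\ A_{j+1}+2\}=k+2.\qquad\square$$

**Lemma 4.** *If Eq. (4) holds, the virtual host pays at most $c\cdot\mathrm{OPT}$.*

**Proof.** On a tree, every overhead is a sum over links. It suffices to prove the bound for one link $e$, in units of $w_e$. Write $k=k_e$ and define
$$\phi=\begin{cases}(c-1)k&\text{if the host of OPT is on the near side of }e,\\ H(t-k)-k&\text{if it is on the far side.}\end{cases}$$
Initially $\phi=0$. In the far case, $\phi\ge1$ by Lemma 3. We check that, in every event, the virtual overhead plus the change of $\phi$ is at most $c$ times the overhead of OPT.

*Serving.* The rates are as follows. In the last row, $t-k$ grows at rate at most 2.

| Request | OPT | Virtual overhead | Change of $\phi$ | Overhead of OPT |
|---|---|---|---|---|
| far | near | 1 | $c-1$ | 1 |
| far | far | 1 | $-1$ | 0 |
| near | near | 0 | $\le0$ | 0 |
| near | far | 0 | $\le(c-1)+1$ | 1 |

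*OPT crosses $e$.* It pays 1, and $\phi$ changes by $\pm(H(t-k)-ck)$. We have $H(t-k)-ck\le c$. By Lemma 3, also $ck-H(t-k)\le(c-1)k-1\le c$.

*Rule 2 crosses $e$.* If OPT was near, $\phi$ falls from $H(t)+1$ to $H(t)$. If OPT was far, $\phi$ falls from at least 1 to 0. Either drop pays for the move.

*Rule 3 crosses $e$.* If OPT was near, $\phi$ falls from $(c-1)k\ge H(0)+1$ to $H(0)$. If OPT was far, it falls from at least 1 to 0.

*Rule 3 resets $e$ without crossing it.* Here $k<A_0$. If OPT is near, $\phi$ becomes 0. If OPT is far, $\phi$ falls from $H(\rho-k)-k=c-k$ to $H(0)=c-A_0$.

Summing over all events and using $\phi\ge0$ completes the proof. □

**Theorem 1.** *Let $c\in(c^*,4]$ and $\rho\ge\rho(c)$. Then RISE is $(1+1/M)c$-competitive on every weighted tree, with no additive constant. For $\rho\ge10$, one may take $c=c^*+4\lambda^{6-\rho}$.*

**Proof.** Suppose that the virtual host travels a distance $\mu$ during a request. RISE serves this request from the point where the virtual host began it, which costs at most $\delta\mu$ more. It then migrates a distance of at most $\mu$. So RISE pays at most $1+\delta$ times the virtual overhead, and Lemma 4 gives the first claim.

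For the second claim, let $\varepsilon=4\lambda^{6-\rho}<1/4$ and $c=c^*+\varepsilon<4$. Then $E(c)/c\ge\varepsilon/4$, and $A_j-a<1$ for all $j$. Eq. (3) gives
$$\lambda^{(n-1)a}\le\Lambda(c)^{(n-1)a}=(c-1)^{n-1}\le4/\varepsilon,$$
so $(n-1)a\le\rho-6$. The differences in Eq. (3) at least double at each step, so $T_{n-1}\le(n-1)a+2$. The other two terms in Eq. (4) are each below 2. Therefore $\rho(c)\le\rho$. □

### 6.2 A Matching Lower Bound

Let ALG be a $c$-competitive reset algorithm on some network, with $c\ge3$. A subscript $x$ on ALG or OPT denotes the initial host. Let $C_y(\sigma)$ be the cost of serving all of $\sigma$ from $y$. A *run from $x$ to $y$* is an input of zero or more whole epochs that takes ALG from $x$ to $y$.

Any input can be extended, by requests at $y$, to a run that ends at $y$. Indeed, OPT stays bounded under such requests, so ALG must eventually remain at $y$. From then on, its epochs start at $y$ and cost nothing. By the reset property, ALG started at $y$ therefore never moves while all requests are at $y$. We call such initial requests *padding*.

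Let $P(x)=\sup_\sigma(\mathrm{ALG}_x(\sigma)-c\cdot\mathrm{OPT}_x(\sigma))$, which is finite. Take a run $\sigma$ from $x$ to $y$, and an offline schedule for it that starts at $x$, ends at $y$ and costs $C$. Appending an arbitrary input to $\sigma$ and taking the supremum gives
$$\mathrm{ALG}_x(\sigma)\le cC+P(x)-P(y). \tag{5}$$
Define the *recovery cost* $G$ and the *budget* $h$ by
$$G(x,y)=\sup_{\text{runs }\sigma\text{ from }x\text{ to }y}\big(\mathrm{ALG}_x(\sigma)-cC_y(\sigma)\big),\qquad h(x,y)=c\,d(x,y)+P(x)-P(y).$$
Requests at $y$ alone show that $G(x,y)\ge d(x,y)$. Eq. (5) shows that $G(x,y)\le h(x,y)$.

Now suppose that the datacenters are split into two *sides*, with all distances between the sides at least 1. Let $u$ and $v$ lie on different sides, with $d(u,v)=1$. A *crossing* is a migration from one side to the other. We start ALG at $u$ in one of two ways:

- with any amount of padding, in which case we put $g=h(u,v)$;
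- with no padding, in which case we may instead put $g=G(u,v)$.

We then issue a sequence $\sigma$ of requests at $u$ and $v$. Let $Q$ be the number of crossings plus the volume of requests that arrive on the side opposite the host. ALG pays at least $Q$. Define the *credits*
$$K_u=cC_u(\sigma)-Q,\qquad K_v=g+cC_v(\sigma)-Q.$$

**Lemma 5.** *Let $z$ be the host after $\sigma$, and let $y\in\{u,v\}$. Then $K_y\ge d(z,y)$. If an epoch has just ended, then $K_y\ge G(z,y)$.*

**Proof.** Extend the input by a sequence $\sigma'$ to a run ending at $y$, and let $Q'$ be the overhead of ALG on $\sigma'$. We claim that $Q'-cC_y(\sigma')\le K_y$. For $y=u$, this follows from Eq. (5) for the schedule that stays at $u$. For $y=v$ and $g=h(u,v)$, use the schedule that moves to $v$ after the padding. For $y=v$ and $g=G(u,v)$, use the definition of $G$.

For the first statement, let $\sigma'$ consist of requests at $y$. For the second, let it range over all runs from $z$ to $y$. □

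In a *chase*, each request is issued at whichever of $u,v$ is opposite the current host. Let $S$ be the credit of the one on the host's side, and let $D$ be the other credit. Initially $(S,D)=(0,g)$. A request adds $((c-1)\delta,-\delta)$ to this pair, and a crossing replaces it by $(D-1,S-1)$.

By Lemma 5, $S\ge0$ and $D\ge1$ after every step. We also have $D\ge1$ just before a crossing, since $D-1$ is the next value of $S$. After a chase of volume $t$ with $\ell$ crossings,
$$S+D=g+(c-2)t-2\ell. \tag{6}$$

**Lemma 6.** *During a chase, the quantity $\Psi=S+(c-1)(D-b)$ changes only at crossings, where it becomes*
$$\Psi'=(c-1)\Psi-c(c-2)(D-1). \tag{7}$$
*Moreover, $\Psi\ge0$ at all times. In particular, $G(u,v)\ge b$.*

**Proof.** The first statement follows by substitution, using $(c-2)b=c$. Continue the chase forever. Since $D$ falls between crossings and stays at least 1, there are infinitely many crossings. At each of them, $\Psi'\le(c-1)\Psi$. A negative value of $\Psi$ would therefore tend to $-\infty$, contradicting $S,D\ge0$. For the last statement, start with $g=G(u,v)$. □

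In the rest of this subsection, the network consists only of $u$ and $v$.

**Lemma 7.** *Both $G(u,v)$ and $G(v,u)$ lie between $b$ and $b+2(E(c)+\delta)$.*

**Proof.** The lower bounds come from Lemma 6. Put $g=h(u,v)$, and let $\theta$ be the least multiple of $\delta$ that exceeds $g-G(u,v)$. Pad so that a chase of volume $\theta$ ends together with an epoch. Apply Lemma 5 at that moment, distinguishing cases by the number $\ell$ of crossings.

- If $\ell=0$, then $K_v=g-\theta<G(u,v)$, which is impossible.
- If $\ell$ is odd, then $(c-1)\theta-1\ge K_u\ge G(v,u)\ge b$.
- If $\ell\ge2$ is even, then Eq. (6) gives $g+(c-2)\theta-4\ge G(u,v)$. Hence $(c-1)\theta>4\ge1+b$.

In both possible cases $\theta\ge a$, so $G(u,v)\le h(u,v)-a+\delta$. Add the symmetric inequality and use $h(u,v)+h(v,u)=2c$. This yields $G(u,v)+G(v,u)\le2b+2(E(c)+\delta)$, and each term on the left is at least $b$. □

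**Lemma 8.** *If $3\le c\le4$, $\rho\ge1$ and $M\ge100$, then $E(c)+\delta\ge\Lambda(c)^{-\rho}/1080$.*

**Proof.** Chase for the whole first epoch, with $g=G(u,v)$. At its end, $D\ge b$ by Lemmas 5 and 7. Since $E(c)\le1$, Lemma 7 and Eq. (6) allow at most $\rho/a+2$ crossings. Initially $\Psi\le6(E(c)+\delta)$, so Eq. (7) gives
$$0\le\Psi\le\eta:=54\,(E(c)+\delta)\,\Lambda(c)^{\rho}$$
throughout the epoch. Suppose that $\eta<1/20$. Note that $b\ge2$.

Since $S\ge0$, we always have $D\le b+\eta$. Now $D$ falls at rate 1 between crossings and ends at $b$ or more. So there is a crossing, and the last one occurs within time $\eta$ of the end of the epoch.

By Eq. (7) and $\Psi'\ge0$, we have $D\le1+\eta$ just before each crossing. Just after it, $S\le\eta$, and so $\Psi\ge0$ gives $D\ge b-\eta$. At the start, too, $D\ge b$. Each crossing is thus preceded by a stay of length at least $b-1-2\eta>0.9$.

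Choose a multiple $\tau\in[0.1,0.11]$ of $\delta$, and stop the chase at time $\tau$ before the last crossing. At that moment,
$$1+\tau\le D\le1+\tau+\eta,\qquad S\le\eta+(c-1)(a-\tau)<1+b.$$
Let $x$ be the host and $x'$ the other datacenter. Fill the rest of the epoch, of volume at most $\tau+\eta$, with requests at $x$.

If ALG ends the epoch at $x'$, then $K_x\le S-1<b$. If it ends at $x$, then $K_{x'}\le D+c(\tau+\eta)\le1+5(\tau+\eta)<b$. Both cases contradict Lemmas 5 and 7. Hence $\eta\ge1/20$. □

**Theorem 2.** *If a reset algorithm is $c$-competitive on two datacenters, then $c\ge c^*-1/M$. If also $\rho\ge1$ and $M\ge100$, then*
$$c\ge c^*+10^{-4}\lambda^{-\rho}-1/M.$$

**Proof.** For $c\ge3$, Lemma 7 gives $E(c)+\delta\ge0$. Since $E(3)=-2$, no reset algorithm is 3-competitive, so indeed $c>3$. Now $E(c+\delta)\ge E(c)+\delta\ge0$, and therefore $\varepsilon:=c+\delta-c^*\ge0$.

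The second claim is immediate if $c>4$, or if $\varepsilon\ge1/\rho\ge\lambda^{-\rho}$. Otherwise, $c\le c^*+1/\rho$, and so $\Lambda(c)^\rho\le e\lambda^\rho$. Lemma 8 gives
$$3\varepsilon\ge E(c+\delta)\ge E(c)+\delta\ge\lambda^{-\rho}/(1080e).$$
Finally, $3240e<10^4$. □

**Corollary 1.** *For $\rho\ge10$ and $M\ge100$, the optimal ratio of reset algorithms over all weighted trees lies between*
$$c^*+10^{-4}\lambda^{-\rho}-1/M\qquad\text{and}\qquad(1+1/M)\big(c^*+4\lambda^{6-\rho}\big).$$

The bound $c^*-1/M$ also holds if every migration starts a new epoch. In Lemma 7, stop the chase at its first crossing and apply the case of odd $\ell$.

### 6.3 Lower Bounds for General Networks

The next lemma finds one terminal that is expensive to recover to from *every* host in the earlier blocks. An algorithm therefore gains nothing by encoding its history in its choice among those hosts.

**Lemma 9.** *Let $c>3$, $1<B<(c-1)/(c-3)$ and $q\ge1$. There are a chain network and an integer $M_0$ with the following property. For every $M\ge M_0$, every $\rho$, and every $c$-competitive reset algorithm, each block $X_i$ with $i\ge1$ contains a terminal $v_i$ such that*
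$$G(z,v_i)\ge B\quad\text{for all }z\in X_0\cup\dots\cup X_{i-1}.$$

**Proof.** *Parameters.* Choose $B'$ with $B<B'<(c-1)/(c-3)$. Choose $0<\alpha<1/(c-1)$ so that
$$f(\mu)=1-(1-2\alpha)\mu$$
is positive on $[0,B']$. Take $\xi>0$ small enough, and a finite grid $\mathcal R\subset(0,1/2]$ fine enough, that every $\mu\in[0,B']$ has a radius $r\in\mathcal R$ with
$$\alpha f(\mu)\le r\le\frac{f(\mu)-\xi}{c-1}. \tag{8}$$
Let $J=\lceil B'/\min\mathcal R\rceil$. For a block with parameter $m$, put
$$\zeta=\frac{B'-B}{4cmJ},\qquad L=1+m\big(J+\lceil B'/(\xi\zeta)\rceil\big).$$
This defines the blocks in order. Choose $M_0\ge1/\zeta$ for all blocks.

*The inputs.* Fix $i$. Simulate $m$ copies of ALG, one starting from each datacenter of the earlier blocks. Each copy receives its own input. A copy is *live* while the distance $\mu$ that it has travelled is below $B'$ and its input has volume below $B'/\xi$.

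Maintain a node $p$ of the $i$th gadget and an *active set* $I$ with $\omega\in I\subseteq N(p)\cup\{p\}$. Initially $p=\omega$ and $I=\{\omega\}$. While some copy is live, perform the following round.

1. Select a live copy with the least $\mu$, and a radius $r$ satisfying Eq. (8) for it.
2. Choose a child $x$ of $p$ with $r(x)=r$ and $N(x)=I$ whose subtree contains the host of no copy. One of the $m+1$ such children qualifies.
3. Send requests at $x$ to the selected copy until it migrates or has received $\lceil\zeta M\rceil$ of them.
4. Set $p=x$ and add $x$ to $I$. If the selected copy is now hosted in $I$, remove its host from $I$.

Between rounds, no copy is hosted in $I$. Each copy has at most $J$ rounds with a migration and at most $\lceil B'/(\xi\zeta)\rceil$ rounds without one. So there are fewer than $L$ rounds. At the end, let $v_i$ be a terminal child of $p$ with $N(v_i)=I$.

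*The invariant.* We claim that, at the start of each round, every live copy with host $z$ and travelled distance $\mu$ satisfies
$$d(z,s)+r(s)\ge f(\mu)\quad\text{for all }s\in I. \tag{9}$$
By Lemma 2(c), this implies that the node $x$ chosen in the round satisfies, for every live copy,
$$d(z,x)\ge f(\mu)+r(x). \tag{10}$$

We prove Eq. (9) by induction on the rounds. For $s=\omega$, its left side is at least 1. Any other $s$ was chosen in an earlier round. Our copy was live then, and had travelled some distance $\mu_0$. Put $f_0=f(\mu_0)$ and $w=\mu-\mu_0$, so that $f(\mu)=f_0-(1-2\alpha)w$. Step 1 guarantees that $r(s)\ge\alpha f_0$.

If $w\ge f_0$, then $z\ne s$ and Lemma 2(a) give
$$d(z,s)+r(s)\ge2r(s)\ge2\alpha f_0\ge f(\mu).$$
If $w<f_0$, then Eq. (10) for that earlier round and the triangle inequality give
$$d(z,s)+r(s)\ge f_0+2r(s)-w\ge f_0+2\alpha w-w=f(\mu).$$

*The overheads.* By Eqs. (8) and (10), each request at a node $x$ is served over a distance of at least $c\,r(x)+\xi$. We have $d(v_i,x)=r(x)$ unless $x$ was removed from $I$. At most $mJ$ nodes are removed. Each of them carries volume at most $2\zeta$ and is within distance 2 of $v_i$.

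Let $\sigma$ be the input of the copy that started at $z$, let $t$ be its volume, and let $\mu$ be the total distance that the copy travelled. Since the copy is no longer live,
$$\mathrm{ALG}_z(\sigma)-cC_{v_i}(\sigma)\ge\mu+\xi t-4cmJ\zeta\ge B'-(B'-B)=B.$$
Extending $\sigma$ to a run by requests at $v_i$ cannot decrease the left side. □

**Theorem 3.** *There are two finite networks such that, for all sufficiently large $M$ and every reset threshold:*

*(a) no reset algorithm is 3.93-competitive on the first;*

*(b) no fixed-phase algorithm is 4.039-competitive on the second.*

**Proof.** Use $(c,B)=(3.93,\,3.15)$ for (a), and $(c,B)=(4.039,\,2.924)$ for (b). In both cases $B<(c-1)/(c-3)$. Take the network of Lemma 9 with $q=50000$, and let $M\ge\max\{M_0,10^4\}$. Suppose that ALG is $c$-competitive.

The terminals $v_0,\dots,v_q$ are at mutual distance 1. The budgets $h$ around the cycle $v_0,\dots,v_q,v_0$ are nonnegative and sum to $c(q+1)$. Hence some $i\ge1$ has
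$$g:=h(v_{i-1},v_i)\le c+10^{-4}.$$
Put $u=v_{i-1}$ and $v=v_i$. Let one side be $X_0\cup\dots\cup X_{i-1}$, and let the other consist of the remaining blocks.

We have $g\ge G(u,v)\ge B$. Let $\theta$ be the least multiple of $\delta$ that exceeds $g-B$. Pad so that a chase of volume $\theta$ ends together with an epoch. Without a crossing, we would have $K_v=g-\theta<B$, contradicting Lemmas 5 and 9. So the first crossing occurs at a chase volume
$$t\le c-B+2\cdot10^{-4}. \tag{11}$$
Just after it, $(S,D)=(g-t-1,\ (c-1)t-1)$.

(a) At this moment, Lemma 6 gives $\Psi=g-c+c(c-2)t-(c-1)b\ge0$. Thus
$$t\ge\frac{c-1}{(c-2)^2}-10^{-4}>0.786.$$
But Eq. (11) gives $t<0.781$, a contradiction.

(b) For a fixed-phase algorithm, the crossing occurs at the end of an epoch. Let $z$ be the new host. If all further requests are at $u$, ALG serves a whole epoch from $z$ and must later return. Hence $G(z,u)\ge\rho+1$, and Lemma 5 gives
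$$(c-1)t\ge\rho+2. \tag{12}$$
With Eq. (11), this yields $\rho<1.39$.

To exclude such short epochs, let $t'$ be the least multiple of $\delta$ that exceeds $c\rho/(c+1)$. Then $t'\le\rho$. Start at $v_0$, and issue volume $\rho-t'$ at $v_0$ followed by volume $t'$ at $v_1$.

If ALG stays at $v_0$, repeat this epoch forever. ALG pays $t'$ per epoch, while a service kept at $v_1$ pays $\rho-t'<t'/c$. So ALG must leave $v_0$. The derivation of Eq. (12), with $\{v_0\}$ as one side, now gives $(c-1)t'\ge\rho+2$. Since $t'\le c\rho/(c+1)+10^{-4}$, we obtain $\rho>1.39$, a contradiction. □

We finally consider the dynamic graph model of [4]. The adversary maintains its own service. Between epochs, it may substitute another network and place both services in it, at the same distance from each other as before. The *gain* of the adversary is the overhead of ALG minus $c$ times its own. For a $c$-competitive algorithm, the gain must stay bounded above.

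**Theorem 4.** *Let $c<R_0$ and let $M$ be sufficiently large. In the dynamic graph model, no reset algorithm is $c$-competitive, whatever its reset threshold. Hence MTLM is asymptotically optimal among reset algorithms in this model.*

**Proof.** Suppose otherwise. We may assume that $c\ge4$. Since $c<R_0$, we can choose $B$ with
$$c-1-\frac1c<B<\frac{c-1}{c-3}\le3.$$
ALG is $c$-competitive on each fixed network. Lemma 9, with $q=1$ and a value slightly above $B$, supplies a run from $v_0$ to $v_1$ with gain at least $B$ against a service kept at $v_1$. So whenever an epoch ends with the two services at distance 1, the adversary can gain $B$ and reunite them.

For large $M$, there is a multiple $\theta$ of $\delta$ with $c-B<\theta<(1+B)/(c-1)$. Put both services at $u$ in the two-node network. Pad, and then chase for volume $\theta$ up to the end of an epoch. Let $\ell$ be the number of crossings. The adversary either stays at $u$ or moves to $v$ after the padding. If the services end apart, it reunites them as above.

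- If $\ell=0$, moving gains at least $\theta-c+B>0$.
- If $\ell$ is odd, staying gains at least $\theta+1-c\theta+B>0$.
- If $\ell\ge2$ is even, the gains of the two options sum to at least $4-(c-2)\theta-(c-B)>4-(c-1)\theta>0$.

In each case, some option has positive gain and leaves the services together. Repeating it makes the gain unbounded. The matching upper bound is that of MTLM [3], [4]. □

## 7 Comparison with NOM

On two datacenters, NOM migrates when the remote load recorded since the last reset exceeds the local load by $2M$ or more [1, Eqs. (4)–(7)]. If $\rho<2$, it never migrates and is not competitive.

**Theorem 5.** *If $\rho\ge2$ and $RT$ is even, the ratio of NOM on two datacenters is at least $4+\rho/2-1/M$.*

**Proof.** Let $d(u,v)=1$, and start at $u$ just after a reset. Issue volume $\rho/2-1+\delta$ at $u$, followed by volume $\rho/2+1-\delta$ at $v$. The excess of remote load stays below 2, so NOM resets without migrating.

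Continue with requests at $v$. NOM pays 2 more for serving and 1 for migrating. Keep requesting at $v$ until its next reset. In total, NOM pays $4+\rho/2-\delta$. An offline schedule pays 1, by migrating when the requests switch to $v$. Exchange the roles of $u$ and $v$, and repeat. □

The example works whether the load variables travel with the service or start from zero at the new host. At $\rho=3.5$, it contradicts Theorem 1 of [1]. That analysis treats the traffic lost to resets (its Eq. (7.7)) separately from the epoch in which NOM migrates (its Eq. (5.7)). In our example, both must be charged to a single offline migration.

The table lists the proved bounds as $M\to\infty$. The entries for RISE follow from Eq. (4), which gives $\rho(3.68)<3.36$, $\rho(3.61)<4.67$ and $\rho(3.58)<5.99$.

| $RT/M$ | NOM, at least | RISE, at most | Any reset algorithm, at least |
|---|---|---|---|
| 3.5 | 5.75 | 3.68 | 3.561 |
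| 5 | 6.5 | 3.61 | 3.561 |
| 6 | 7 | 3.58 | 3.561 |

## 8 Conclusions and Future Directions

For large services, periodic resets raise the best deterministic ratio on trees from 3 to $(3+\sqrt{17})/2$. A rising migration threshold approaches this value at the optimal exponential rate. On general networks, fixed-phase algorithms cannot reach ratio 4, even when the network never changes.

Two questions remain open. (a) On fixed general networks, the optimum for large services lies between 3.93 and $R_0$ for reset algorithms, and between 4.039 and $R_0$ for fixed-phase algorithms. Closing these gaps requires knowing how much an algorithm can gain by storing information in its choice of host. (b) We have not determined the optimal randomized ratio when resets also erase the random bits.
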